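# Staying at the Top without an Oracle: Worst-Case Limits of Smart Broadcasting on a Budget

Claude

*Autonomous unpublished manuscript*

## Abstract

A user who can post only a few times would like each post to be followed by a long silence in her followers' feeds. How close can an online algorithm come to an oracle that knows where the silences are? We answer this question for time at the top, in reverse chronological feeds that do not react to her posts.

Suppose the user and the oracle each have $k$ posts, and at most $m$ competing stories are expected in a known time window. We show that the optimal competitive ratio is $(\frac12+o(1))\ln^2(m/k)$ as $m/k\to\infty$. The lower bound needs only one follower and a Poisson feed with an unknown change point. The matching algorithm handles any number of followers and needs no information about the law of the feeds beyond $m$. A lower bound of $(\frac14-o(1))\ln^2(m/k)$ holds even for a critical Hawkes feed whose parameters are all known. If the law is known and the budget need only hold on average, the ratio is at most $1+\ln((m+1)/k)$, and long homogeneous Poisson feeds approach this bound. In comparison, RedQueen can lose a factor $\Omega((m/k)^{2/3})$ under every tuning that respects the budget.

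## 1 Introduction

A post in a reverse chronological feed keeps the first position only until someone else publishes a story. Its value thus depends on a waiting time that its author cannot see when she posts. How much visibility does this ignorance cost her?

Spasojevic et al. [15] studied the choice of posting times empirically, and Karimi et al. [11] optimized top-of-feed visibility over intensities fixed in advance. Zarezade et al. [17] then introduced RedQueen, an online algorithm derived from a quadratic loss on the rank. They also introduced a clairvoyant baseline. On a synthetic Hawkes feed, they found that RedQueen keeps more than 40% of that baseline's time at the top for the same number of posts. However, neither RedQueen nor the baseline optimizes time at the top, and doing so is left open in both [17] and its extended version [16].

In this paper, we determine how far any online algorithm can go on this measure in the worst case. Our benchmark is the oracle that maximizes time at the top. It is stronger on this measure than the baseline of [17], so our bounds do not contradict that experiment. Let the oracle have $k$ posts, let the expected number of competing stories be at most a known number $m$, and write $L=\ln(1+m/k)$. For feeds that do not react to the broadcaster, we prove the following, with asymptotics as $m/k\to\infty$.

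I. With a hard budget of $b\ge k$ posts, the optimal competitive ratio is $(1+o(1))\max\{1,kL^2/(2b)\}$. Hence about $L^2/2$ online posts per oracle post are necessary and sufficient to match the oracle asymptotically.

II. Knowing the feed model does not remove the squared logarithm. For one explicit Hawkes process in the family used in [17], every policy with hard budget $b$ has ratio at least $(1-o(1))kL^2/(4b)$.

III. If the law of the feeds is known and the budget of $k\le m+1$ posts need only hold in expectation, the ratio is at most $1+\ln((m+1)/k)$. This is asymptotically attained at every fixed value of $m/k>1$.

For equal budgets, the leading terms of the optimal worst-case ratios are:

| | Average budget | Hard budget |
|---|---|---|
| Law known | $L$ | $L^2/2$ |
| Law unknown | $L^2/2$ | $L^2/2$ |

Finally, we give a feed on which RedQueen, kept within budget, has ratio at least $(m/k)^{2/3}/10$. Its worst case can therefore be improved from a power of $m/k$ to a squared logarithm, and no further without knowledge of the law.

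**Further related work.** The closest algorithmic work is that of Awerbuch et al. [2], where a decision maker commits to a few options and collects only what they pay afterwards (see also the account in [1]). Their ratios also involve products of two logarithms. We borrow their idea of letting the probability of committing grow exponentially with an option's past payoff. However, lower bounds for general collections of options do not transfer to a single feed, where only the current silence pays at any time. What we add are the lower bounds for Poisson and Hawkes feeds, the leading constant, and the separation in the table.

Our work also relates to three other lines of research:

- *One-way trading* [7]. From it we take the device of a rising price that collapses at a random time, and the spreading of a budget across price scales.
- *Money burning.* Hartline and Roughgarden [8] prove a tight logarithmic gap between social and residual surplus. For one follower and independent gaps, result III is an analogue, with waiting in the role of payment. Our version allows dependent feeds and overlapping rewards. The curve $v(1+\ln(1/v))$ in its proof is also known from prophet inequalities for bounded dependent sequences [10].
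- *TCP acknowledgment* [3, 12, 14]. There each action has a price and there is no budget. The policy behind result III follows the offline optimum of the observed past, in the spirit of [14].

## 2 Preliminaries

We first recall the point processes we need and then describe broadcasters and feeds. All results are proven in the Appendix.

**Temporal point processes.** If a counting process $M(t)$ has conditional intensity $\lambda(t)$, then $\mathbb E\int f\,dM=\mathbb E\int f\lambda\,dt$ for every nonnegative predictable $f$ [4]. The feeds in [17] have intensities

$$\lambda(t)=\lambda_0(t)+\alpha\int_{[0,t)}e^{-w(t-s)}\,dM(s).\tag{1}$$

These are Poisson processes if $\alpha=0$ and Hawkes processes [9] otherwise. The case $\alpha=w$ is called critical.

Let $H_\nu$ be the $\nu$-th harmonic number, with $H_0=0$. If $\nu-1$ independent uniform points cut $[0,1]$ into $\nu$ pieces, then [6]

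$$\mathbb E[\text{length of the $i$-th longest piece}]=(H_\nu-H_{i-1})/\nu.\tag{2}$$

**Proposition 1.** *Suppose the stories in an interval of length $D$ are a subset of a Poisson process of rate $\lambda$. Then the interval contains $k$ disjoint open subintervals without stories whose expected total length is at least $(k/\lambda)\ln(1+\lambda D/k)$.*

**Representation of broadcasters and feeds.** A broadcaster has $n$ followers and a time window $[0,T]$. A *feed* specifies, for each follower, a finite set of times at which others post stories. We write $M$ for the total number of distinct story times. A *law* is any distribution over feeds, possibly concentrated on a single feed. The feed does not depend on the broadcaster's actions.

An *online policy* posts at stopping times of the filtration generated by the feed and an independent random seed. This includes all policies given by a conditional intensity. A post made at the same instant as a story is placed above it. The next proposition holds because a post can be displaced from the top only once.

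**Proposition 2.** *Consider one follower whose stories have intensity $\lambda(t)$. Let $I(t)$ indicate that a post made by an online policy is at the top at time $t$. Then $\mathbb E\int_0^T I(t)\lambda(t)\,dt$ is at most the expected number of posts.*

## 3 Problem Formulation

In this section, we define visibility, then the oracle, and then the ratio between an online policy and the oracle.

**Definition of visibility.** Given a set $S\subset[0,T]$ of posting times, the rank $r_j(t)$ is the number of stories that follower $j$ has received since the latest post. It is infinite before the first post. Fix a depth $K\ge1$ and known, bounded significance functions $s_j(t)\ge0$. We write $\bar s=\sum_j s_j$ and normalize so that $\int_0^T\bar s\,dt=1$. The visibility of $S$ is

$$V(S)=\int_0^T\sum_{j=1}^n s_j(t)\,\mathbb I(r_j(t)<K)\,dt\in[0,1].$$

Our lower bounds use only $n=K=1$ and constant significance, where $V$ is the fraction of time spent at the top. Our algorithms apply in general.

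Let $a_j(t)$ be the time of the $K$-th most recent story of follower $j$ in $[0,t]$, or $0$ if there are fewer than $K$ stories. Then

$$r_j(t)<K\iff S\cap[a_j(t),t]\ne\emptyset.\tag{3}$$

**The oracle.** For an integer $k\ge1$, the oracle sees the entire feed and obtains $\mathrm{OPT}_k=\max_{|S|\le k}V(S)$. Let $C$ consist of $0$ and all story times. By Eq. 3, moving a post back to the preceding point of $C$ never hurts, so we may take $S\subseteq C$.

The points of $C$ cut the window into at most $M+1$ pieces. A post at the start of a piece collects all of that piece's significance. Hence $\mathrm{OPT}_k\ge\min\{1,k/(M+1)\}\ge k/(k+M)$, and Jensen's inequality gives

$$\mathbb E M\le m\implies\mathbb E\,\mathrm{OPT}_k\ge\frac{k}{k+m}=e^{-L}.\tag{4}$$

**The budgeted when-to-post problem.** A policy has *hard budget* $b$, an integer, if it never makes more than $b$ posts. It has *average budget* $b$ under a law if its expected number of posts is at most $b$.

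**Definition 3.** *The ratio $R(m,k,b)$ is the infimum of the numbers $R$ with the following property. For every choice of $T$, $n$, $K$ and significance functions, some online policy with hard budget $b$ satisfies $\mathbb E\,\mathrm{OPT}_k\le R\cdot\mathbb EV$ under all laws with $\mathbb EM\le m$.*

Throughout, asymptotic notation refers to $L\to\infty$ and hides only absolute constants.

## 4 Lower Bounds and Online Algorithms

In this section, we first construct two hard examples of the form of Eq. 1. We then give an algorithm that matches the first one. We conclude with the case of a known law and an average budget.

**A Poisson feed with an unknown change point.** Let $T=1$ and $\theta=\ln(m/(kL))$. For $\sigma\in[0,1]$, let $P_\sigma$ be the Poisson law with intensity

$$\lambda_\sigma(t)=\begin{cases}(m/L)\,e^{-\theta t},&t<\sigma,\\ m,&t\ge\sigma.\end{cases}$$

The feed becomes steadily quieter until time $\sigma$ and is busy afterwards. Let $\bar P$ be the mixture of these laws in which $\mathbb P(\sigma>t)=e^{-\theta t}$ for $t<1$.

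**Theorem 4.** *Let $\theta\ge2$. All the above laws have $\mathbb EM\le m$. If an online policy has average budget $b$ under every $P_\sigma$, and in particular if it has hard budget $b$, then*

$$\mathbb E\,\mathrm{OPT}_k\ \ge\ \frac{k\,(\theta-2\ln\theta)^2}{2b\,e^{1/\theta}(1+1/L)}\ \mathbb EV$$

*under $\bar P$, and hence under at least one $P_\sigma$.*

Under $\bar P$, the gain from waiting for a quieter feed exactly cancels the risk that the quiet period ends. The oracle instead gains one logarithm by knowing $\sigma$, and a second by choosing the longest gaps just before $\sigma$.

**A Hawkes feed with known parameters.** One might attribute Theorem 4 to the abrupt change, which no fitted model could foresee. However, self-excitation alone produces the same cancellation. In Eq. 1, take

$$\alpha=w=1,\qquad\lambda_0(t)=1+z_0e^{-t}.\tag{5}$$

Then $\lambda(t)=1+z(t^-)$, where $dz=-z\,dt+dM$ and $z(0)=z_0>0$. This is a critical Hawkes process with unit baseline, started in an excited state. The choice of baseline makes $1/z$ a martingale, as the case $\varphi\equiv0$ of the next lemma shows.

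**Lemma 5.** *If $\varphi\ge0$ solves $\varphi'=\varphi-1+e^{-\varphi}$ on a bounded interval $[0,T']$, then $e^{-\varphi(t)z(t)}/z(t)$ is a martingale on that interval.*

The expected wait for the next story is at most $1/z$. So each online post earns at most $1/z_0$ in expectation, however it is timed. The oracle instead posts where $z$ is smallest.

**Theorem 6.** *Let $L$ be sufficiently large, $z_0=\sqrt m/L$ and $T=(L+1)z_0$. The Hawkes law of Eq. 5 has $\mathbb EM\le m$, and under it every online policy with hard budget $b$ satisfies*

$$\mathbb E\,\mathrm{OPT}_k\ \ge\ \Big(1-O\Big(\frac{\ln L}{L}\Big)\Big)\frac{kL^2}{4b}\ \mathbb EV.$$

**Optimizing under a hard budget.** Our algorithm maintains a continuous nondecreasing function $X(t)$, determined by the feed, which represents the budget spent so far. It turns $X$ into posts by systematic sampling [13]. Let $x_j(t)=X(t)-X(a_j(t))$, and define

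$$Y(t)=\int_0^t\sum_j s_j\,x_j\,\mathbb I(x_j<1)\,dt',\qquad Z(t)=\int_0^t\sum_j s_j\,\mathbb I(x_j\ge1)\,dt'.$$

Here $Z$ counts visibility that is certain, and $Y$ counts expected visibility that is still left to chance. Given $\varepsilon>0$ and a bounded nonincreasing function $\psi\ge0$, the budget is spent at the rate

$$X'(t)=k\big[\varepsilon\,\bar s(t)+\psi(Y(t))\,Y'(t)\big],\qquad X(0)=0.\tag{6}$$

> **Algorithm 1:** Posting under a hard budget.
>
> **Input:** $k$, $\varepsilon$, $\psi$ and the significance functions.
>
> 1. Draw $U$ uniformly from $(0,1]$.
> 2. As stories arrive, update $a_j(t)$ and integrate Eq. 6.
> 3. Make the $i$-th post when $X(t)$ first reaches $i-1+U$.

For $n=K=1$, the spending rate falls to its baseline at every story. During a silence, spending then reinforces itself until a post is certain. RedQueen behaves differently: its intensity rises with every story and, for constant significance, stays flat between events.

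**Lemma 7.** *On every feed, Eq. 6 has a unique solution and Algorithm 1 satisfies $\mathbb E_UV\ge Y(T)+Z(T)$. Moreover, if $\psi_*=\psi(Y(T))>0$, then*

$$\mathrm{OPT}_k\le Z(T)+\frac{\ln(1+\psi_*/\varepsilon)}{\psi_*}.$$

It remains to choose $\psi$ so that the last term is nearly proportional to $Y(T)$. Set

$$\Lambda=L+3,\quad\varepsilon=\frac1\Lambda,\quad\delta=\varepsilon e^{-L},\quad\Gamma=L+4\ln\Lambda,\quad c=\frac{k\,\Gamma^2}{2(1-\varepsilon)b},$$

$$\psi(v)=\frac{1}{\delta+cv}\ln\frac{\Lambda^3}{\delta+cv}\quad\text{if }\delta+cv<1,\qquad\psi(v)=0\quad\text{otherwise}.$$

**Theorem 8.** *Let $b\ge k$. With these parameters, Algorithm 1 has hard budget $b$. For any number of followers, any depth, any significance functions and any law with $\mathbb EM\le m$,*

$$\mathbb E\,\mathrm{OPT}_k\le\frac1{(1-\varepsilon)^2}\max\Big\{1,\frac{k\,\Gamma^2}{2b}\Big\}\,\mathbb EV.$$

The feed without stories shows that $R(m,k,b)\ge1$. Both $\Gamma$ and $\theta-2\ln\theta$ equal $L+O(\ln L)$, so Theorems 4 and 8 give our main result.

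**Corollary 9.** *For all $b\ge k\ge1$,*

$$R(m,k,b)=\Big(1\pm O\Big(\frac{\ln L}{L}\Big)\Big)\max\Big\{1,\frac{kL^2}{2b}\Big\}.$$

**Optimizing under an average budget.** If the law is known and the budget holds only on average, we can replace the budget with a price $p>0$ per post. Let $V_t(S)$ be the visibility accumulated on $[0,t]$, and let

$$G_t(p)=\max_{S\subseteq C}\big(V_t(S)-p|S|\big).$$

Call the maximizers *$t$-optimal*. They contain only times strictly before $t$, so they can be computed online. Set $t_0=-\infty$ and $\max\emptyset=-\infty$. The *price-$p$ policy* makes its post $t_{i+1}$ at the first time $t$ at which some $t$-optimal set $S$ has $\max S>t_i$. In words, it posts as soon as hindsight recommends a more recent post than its own.

**Lemma 10.** *On every feed, the price-$p$ policy has visibility at least $G_T(p)$, and it makes no more posts than some $T$-optimal set.*

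Comparing all prices yields the following inequality.

**Theorem 11.** *Fix any number of followers, any depth, any significance functions and any law with $\mathbb EM\le m$. Let $k\le m+1$, and let $v$ be the supremum of $\mathbb EV$ over online policies with average budget $k$ under this law. Then*

$$\mathbb E\,\mathrm{OPT}_k\le v\Big(1+\ln\frac1v\Big)\le v\Big(1+\ln\frac{m+1}{k}\Big).$$

*Both inequalities become equalities in the limit for $n=K=1$, constant significance and a Poisson feed of rate $m$ on $[0,1]$, as $m\to\infty$ with $k/m\to\beta\in(0,1)$.*

In this regime, no dependence across time or across followers is asymptotically worse than a memoryless feed. For example, on a long homogeneous Poisson feed with $m/k>e^{3/2}\approx4.5$, no online policy keeps 40% of our oracle's time at the top.

## 5 Comparison with RedQueen

For one follower and constant significance, RedQueen posts with intensity $\mu\,r(t)$, where $\mu=\sqrt{s/q}$ is tuned to the budget [17]. In the following example we allow $\mu$ to be chosen with full knowledge of the feed.

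**Setup.** Let $m\ge5k$ be an integer, $\eta=(k/m)^{1/3}$ and $T=1+\eta$. The feed has a quiet period followed by a busy one:

- $k$ stories at the times $i\eta/k$, for $0\le i<k$;
- $m-k$ stories at the times $\eta+i/(m-k)$, for $0\le i<m-k$.

RedQueen needs a finite initial rank. We give it rank $0$ just before time $0$, which the first story raises to $1$.

**Proposition 12.** *On this feed, for every $\mu$ under which RedQueen has average budget $k$,*

$$\mathrm{OPT}_k\ge\tfrac1{10}(m/k)^{2/3}\,\mathbb EV.$$

**Solution quality.** The busy period forces $\mu$ to be small, so RedQueen misses most of the long gaps. By Theorem 8, Algorithm 1 with $b=k$ obtains $\Omega((m/k)^{2/3}/L^2)$ times as much time at the top on this feed. This comparison is asymptotic. The lower-order terms in Theorem 8 are large for moderate $m/k$, and we make no claim about performance on real feeds.

## 6 Conclusions

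We determined the worst-case value of foresight for time at the top in reverse chronological feeds that do not react to the broadcaster. With equal hard budgets, it is asymptotically a factor $\frac12\ln^2(m/k)$, and at least half of this remains for a known Hawkes feed. It falls to a single logarithm when the law is known and the budget holds on average, but neither relaxation suffices alone.

Several questions remain. For known laws of the form of Eq. 1 and equal hard budgets, our results place the worst-case leading constant between $1/4$ and $1/2$, and we have not determined it. Algorithm 1 uses the bound $m$, and we do not know whether the constant $1/2$ is attainable without it. Finally, it would be interesting to allow competitors who respond to the broadcaster's posts.

## Appendix

### Proof of Proposition 1

Cut the interval into $k$ equal parts and take the longest gap of the Poisson process in each. A part contains $N\sim\mathrm{Poisson}(x)$ points, where $x=\lambda D/k$. By Eq. 2, its longest gap has mean

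$$\frac Dk\sum_{i\ge0}e^{-x}\frac{x^i}{i!}\frac{H_{i+1}}{i+1}=\frac{\mathbb EH_N}{\lambda}.$$

By Jensen's inequality, $\frac{d}{dx}\mathbb EH_N=\mathbb E\frac1{N+1}\ge\frac1{1+x}$. Hence $\mathbb EH_N\ge\ln(1+x)$. ∎

### Proof of Proposition 2

The process $I(t^-)$ is predictable, so $\mathbb E\int I\lambda\,dt=\mathbb E\int I(t^-)\,dM(t)$. Every story counted on the right is the first story strictly after some post. Distinct stories correspond to distinct posts. ∎

### Proof of Theorem 4

Write $a=m/L=ke^\theta$. The condition $\theta\ge2$ implies $L>1$. So all intensities are at most $m$, and $\mathbb EM\le m$.

*The online policy.* We generate the feed under $\bar P$ from three independent objects: the time $\sigma$, a sample of $P_1$ used before $\sigma$, and a Poisson process of rate $m$ used afterwards. Before $\sigma$, the policy acts as it would on the sample of $P_1$. Proposition 2 then gives

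$$\mathbb E\int_0^\sigma I\,dt=\int_0^1e^{-\theta t}\,\mathbb E_{P_1}I(t)\,dt=\frac1a\,\mathbb E_{P_1}\int_0^1I(t)\lambda_1(t)\,dt\le\frac ba.$$

Under each $P_\sigma$, the same proposition gives $\mathbb E\int_\sigma^1I\,dt\le b/m$. Thus $\mathbb EV\le(b/a)(1+1/L)$.

*The oracle.* Let $D=\theta^{-2}$, and condition on $\sigma=t+D$ with $0\le t<1-D$. On $[t,\sigma)$ the intensity is at most $ae^{-\theta t}=ke^{\theta(1-t)}$. By Proposition 1,

$$\mathbb E[\mathrm{OPT}_k\mid\sigma]\ge\frac ka\,e^{\theta t}\ln\big(1+e^{\theta(1-t)}/\theta^2\big).$$

The density of $\sigma$ at $t+D$ is $\theta e^{-\theta t}e^{-1/\theta}$. We substitute $x=\theta(1-t)$ and use $1/\theta\le2\ln\theta\le\theta$ to obtain

$$\mathbb E\,\mathrm{OPT}_k\ge\frac ka\,e^{-1/\theta}\int_{1/\theta}^{\theta}(x-2\ln\theta)_+\,dx=\frac ka\,e^{-1/\theta}\,\frac{(\theta-2\ln\theta)^2}{2}.$$

The two estimates give the claim under $\bar P$. If it failed under every $P_\sigma$, it would also fail under their mixture. ∎

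### Proof of Lemma 5

Let $f(z,t)=e^{-\varphi(t)z}/z$. The drift of $f(z(t),t)$ is

$$f_t-zf_z+(1+z)\big[f(z+1,t)-f(z,t)\big]=e^{-\varphi z}\Big[-\varphi'+\varphi+\frac1z+e^{-\varphi}-1-\frac1z\Big]=0.$$

So the process is a local martingale. Since $z(t)\ge z_0e^{-t}$, it is bounded on $[0,T']$ and hence a martingale. ∎

### Proof of Theorem 6

We let the feed continue beyond $T$. We measure unnormalized time at the top, and write $W=T\cdot\mathrm{OPT}_k$.

*Number of stories.* Let $Q(t)=M(t)-\int_0^t\lambda\,ds$ be the compensated count. Then

$$z(t)=z_0+t+Q(t).\tag{7}$$

Hence $\mathbb E\lambda(t)=1+z_0+t$. For $L\ge7$ and $z_0\ge1$, this gives $\mathbb EM=(1+z_0)T+T^2/2\le L^2z_0^2=m$.

*The online policy.* Suppose a post is made at a stopping time $\tau\le T$ with $z(\tau)=z$. By the strong Markov property, the expected wait for the next story is

$$\int_0^\infty\exp\big(-t-z(1-e^{-t})\big)\,dt=\frac{1-e^{-z}}{z}\le\frac1z.$$

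Lemma 5 with $\varphi\equiv0$ and optional stopping give $\mathbb E[1/z(\tau)]=1/z_0$. We place any unused posts at time $T$ and sum over the $b$ posts:

$$T\cdot\mathbb EV\le b/z_0.\tag{8}$$

*Reaching a low level.* Fix $1\le y<z_0$. Let $T'=Lz_0$ and $\tau_y=\inf\{t:z(t)\le y\}$. Since $z$ only jumps upward, $z(\tau_y)=y$ whenever $\tau_y$ is finite. Optional stopping gives

$$\frac1{z_0}=\frac{\mathbb P(\tau_y\le T')}{y}+\mathbb E\Big[\frac1{z(T')};\ \tau_y>T'\Big].$$

To bound the last term, let $\varphi$ solve the equation in Lemma 5 with $\varphi(T')=1$. On $[0,T']$ it stays in $(0,1]$, where $\varphi'\ge\varphi^2/3$. Therefore $\varphi(0)\le3/T'$. Subtracting the martingale for this $\varphi$ from the martingale $1/z$, we get

$$\mathbb E\,\frac{1-e^{-z(T')}}{z(T')}=\frac{1-e^{-\varphi(0)z_0}}{z_0}\le\frac3{T'}.$$

On the event $\tau_y>T'$ we have $z(T')>1$. So the last term is at most $3/((1-1/e)T')\le5/(Lz_0)$, and

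$$\mathbb P(\tau_y\le T')\ge(1-5/L)\,y/z_0.\tag{9}$$

*Long gaps at that level.* Define

$$\ell(y)=\ln\frac{y^2}{kL^5},\qquad y_0=e\sqrt{kL^5}.$$

For large $L$ we have $L\le y_0<z_0$, and $2\le\ell(y)\le L$ on $[y_0,z_0]$. Fix $y\in[y_0,z_0)$ and condition on the history up to $\tau_y\le T'$. Consider the next $D=y/L^3$ units of time, which lie inside $[0,T]$.

Over this interval, the increment of $Q$ has second moment $(1+y)D+D^2/2\le2yD$. By Kolmogorov's maximal inequality, the increment stays below $y/L$ throughout with probability at least $1-2/L$. In that case, Eq. 7 bounds the intensity by

$$1+y+D+y/L\le(1+3/L)\,y=:\bar\lambda.$$

We may generate the feed after $\tau_y$ from a unit-rate Poisson process in the plane, by keeping the points below the graph of $\lambda$ [5]. On the above event, the stories in the interval are then a subset of the points below height $\bar\lambda$. These points form a Poisson process of rate $\bar\lambda$.

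Cut the interval into cells of length $\ell/\bar\lambda$, where $\ell=\ell(y)$. There are at least $y^2/L^4-1=kLe^{\ell}-1$ full cells. Each contains no point of this Poisson process with probability $e^{-\ell}$, independently of the others. The number of empty cells is thus binomial with mean at least $kL/2\ge2k$. By Chebyshev's inequality, it is below $k$ with probability at most $8/L$.

The oracle can post at the start of $k$ empty cells. A union bound and Eq. 9 give

$$\mathbb P\big((1+3/L)W\ge h(y)\big)\ge\Big(1-\frac{15}L\Big)\frac y{z_0},\qquad h(y)=\frac{k\,\ell(y)}{y}.$$

*Summing over levels.* On $[y_0,z_0]$ we have $-h'(y)=k(\ell(y)-2)/y^2\ge0$. Integrating the tail bound and using $d\ell=2\,dy/y$, we find

$$\Big(1+\frac3L\Big)\mathbb EW\ge\Big(1-\frac{15}L\Big)\frac k{z_0}\int_{y_0}^{z_0}\frac{\ell(y)-2}{y}\,dy=\Big(1-\frac{15}L\Big)\frac k{z_0}\,\frac{(\ell(z_0)-2)^2}{4}.$$

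Finally, $\ell(z_0)=\ln(m/k)-7\ln L=L-O(\ln L)$. Comparing with Eq. 8 completes the proof. ∎

### Proof of Lemma 7

*Existence and uniqueness.* Eq. 6 says that $X(t)=k\big[\varepsilon\int_0^t\bar s+\int_0^{Y(t)}\psi\big]$, which is a Lipschitz function of $Y(t)$. Call a time an *event* if a story arrives or some $x_j$ reaches $1$. Between events, the times $a_j$ and the indicators are fixed. So $Y$ solves a scalar differential equation whose right side is Lipschitz in $Y$ and measurable in $t$, and this equation has a unique absolutely continuous solution.

If we replace each $x_j$ with its positive part, then $Y'\ge0$ and $X$ is nondecreasing, so the replacement changes nothing. Each $x_j$ therefore reaches $1$ at most once between consecutive stories. Hence there are finitely many events, and the solution extends to all of $[0,T]$.

*The algorithm.* The interval $(X(a_j(t)),X(t)]$ contains one of the numbers $i-1+U$ with probability $\min\{1,x_j(t)\}$. When it does, a post falls in $[a_j(t),t]$. Eq. 3 now gives $\mathbb E_UV\ge Y(T)+Z(T)$.

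*The oracle.* The oracle collects at most $Z(T)$ from the pairs $(j,t)$ with $x_j(t)\ge1$. Fix one of its posts $\tau$. Until its next post, it collects from the remaining pairs at the rate

$$d(t)=\sum_js_j(t)\,\mathbb I\big(a_j(t)\le\tau,\ x_j(t)<1\big).$$

Let $x(t)=X(t)-X(\tau)$. Every $j$ counted in $d(t)$ has $x(t)\le x_j(t)<1$. It follows that $Y'\ge xd$, and that $x<1$ whenever $d>0$. Moreover, $\bar s\ge d$ and $\psi(Y(t))\ge\psi_*$. By Eq. 6,

$$x'(t)\ge k\,d(t)\,\big(\varepsilon+\psi_*x(t)\big).$$

Integrating up to the oracle's next post, or up to $T$ if there is none, we get

$$\int d(t)\,dt\le\frac1k\int_0^1\frac{dx}{\varepsilon+\psi_*x}=\frac{\ln(1+\psi_*/\varepsilon)}{k\,\psi_*}.$$

The oracle has at most $k$ posts and collects nothing before the first one. Summing over its posts proves the claim. ∎

### Proof of Theorem 8

The function $\psi$ is bounded and nonincreasing, and $\ln(\Lambda^3/\delta)=\Gamma$. Therefore

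$$\int_0^\infty\psi(v)\,dv=\frac1c\int_\delta^1\ln\frac{\Lambda^3}{\rho}\,\frac{d\rho}{\rho}\le\frac{\Gamma^2}{2c}=\frac{(1-\varepsilon)b}{k}.$$

So $X(T)\le\varepsilon k+(1-\varepsilon)b\le b$. Since $U>0$, the algorithm makes at most $b$ posts.

Fix a feed and let $\rho=\delta+cY(T)$. We claim that $\mathrm{OPT}_k\le Z(T)+\rho$. This is clear if $\rho\ge1$. Otherwise $\psi_*=\rho^{-1}\ln(\Lambda^3/\rho)$. From $\ln\Lambda\le\Lambda/e$ and $\Lambda\ge3$ we get $1+\Lambda\Gamma\le(1+4/e)\Lambda^2\le\Lambda^3$. Hence

$$1+\frac{\psi_*}{\varepsilon}=\frac{\rho+\Lambda\ln(\Lambda^3/\rho)}{\rho}\le\frac{1+\Lambda\Gamma}{\rho}\le\frac{\Lambda^3}{\rho}.$$

Thus $\ln(1+\psi_*/\varepsilon)\le\rho\psi_*$, and Lemma 7 gives the claim. Consequently, on every feed,

$$\mathrm{OPT}_k\le Z(T)+cY(T)+\delta\le\max\{1,c\}\,\mathbb E_UV+\delta.$$

By Eq. 4, $\delta\le\varepsilon\,\mathbb E\,\mathrm{OPT}_k$. Taking expectations and substituting the value of $c$ completes the proof. ∎

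### Proof of Lemma 10

Write $f_t(S)=V_t(S)-p|S|$ and $G_t=G_t(p)$. There are finitely many sets $S\subseteq C$, and each $f_t(S)$ is continuous in $t$. So the first times in the definition of the policy are attained. Each interval $(t_i,t_{i+1})$ contains a point of $C$, so the policy makes finitely many posts $t_1<\dots<t_J$.

*Visibility.* Before the first post, only the empty set is $t$-optimal, so $G_t=0$. Now let $t\ge t_i$ precede the next post, if there is one, and let $S$ be $t$-optimal. Then $\max S\le t_i$. By Eq. 3, on $(t_i,t]$ the policy is visible to every follower to whom $S$ is visible. Since $f_{t_i}(S)\le G_{t_i}$, the increase $G_t-G_{t_i}$ is at most the policy's visibility on $(t_i,t]$. By continuity this also holds at $t=t_{i+1}$. Summing over $i$ gives $V\ge G_T$.

*Number of posts.* We show by induction on $i$ that, for every $t\ge t_i$ in $[0,T]$, some $t$-optimal set has at least $i$ elements. The case $i=0$ is trivial.

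For $i\ge1$, let $S$ be $t_i$-optimal with $\max S>t_{i-1}$, and let $S'$ be $t$-optimal. Suppose that $\max S'\le t_{i-1}$. Then $f_{t_i}(S)\ge f_{t_i}(S')$, and after $t_i$ the set $S$ collects at least as much as $S'$, because its last post is more recent. So $S$ is $t$-optimal too. In every case, some $t$-optimal set has its last post at a time $\tau>t_{i-1}$.

By induction, there is a $\tau$-optimal set with at least $i-1$ elements, all before $\tau$. We substitute it for the posts that precede $\tau$. This does not decrease $f_t$, since visibility after $\tau$ does not depend on earlier posts. The result is a $t$-optimal set with at least $i$ elements. Taking $i=J$ and $t=T$ completes the proof. ∎

### Proof of Theorem 11

Consider the policy that, with probability $k/(m+1)$, posts at every point of $C$, and otherwise never posts. It shows that $v\ge k/(m+1)$, which gives the second inequality.

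For the first, let $g(p)=\mathbb EG_T(p)$. This function is nonincreasing and $(m+1)$-Lipschitz, with $g(0)=1$. Let $J_p$ be the number of posts of the price-$p$ policy. For $p'<p$, Lemma 10 gives $G_T(p')\ge G_T(p)+(p-p')J_p$. So $\mathbb EJ_p\le-g'(p)$ wherever $g$ is differentiable.

Running the price-$p$ policy with probability $\min\{1,k/\mathbb EJ_p\}$ respects the average budget. By Lemma 10, $v\ge g(p)\min\{1,k/\mathbb EJ_p\}$. Thus, for almost every $p$,

$$g(p)>v\implies g'(p)\le-\frac kv\,g(p).$$

Let $p_0=(v/k)\ln(1/v)$. If $g(p_0)>v$, this differential inequality holds almost everywhere on $[0,p_0]$. It then gives $g(p_0)\le e^{-kp_0/v}=v$, a contradiction. Hence $g(p_0)\le v$, and

$$\mathbb E\,\mathrm{OPT}_k\le g(p_0)+kp_0\le v\big(1+\ln(1/v)\big).$$

For the Poisson feed, Proposition 2 gives $v\le k/m$, so $v\to\beta$. The oracle takes the $k$ longest gaps. When $M+1\ge k$, Eq. 2 gives

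$$\mathbb E[\mathrm{OPT}_k\mid M]=\frac{k}{M+1}\big(1+H_{M+1}-H_k\big).$$

Since $M/m\to1$ in probability and $\mathrm{OPT}_k\le1$, we conclude that $\mathbb E\,\mathrm{OPT}_k\to\beta(1+\ln(1/\beta))$. ∎

### Proof of Proposition 12

Let $m'=m-k$, so that $m'\ge4k$ and $m'\ge m/2$. Cut the busy period into $2k$ equal blocks. The first half of each block contains at least $\lfloor m'/(4k)\rfloor\ge m'/(8k)$ stories, and the second half has length $1/(4k)$. So a block contains no post with probability at most $\exp(-\mu m'/(32k^2))$.

If $\mu\ge32k^2/m'$, the expected number of posts is at least $2k(1-1/e)>k$. The budget therefore forces $\mu\le64k^2/m$.

The ranks just before the posts in the quiet period sum to at most $k$, because each story is overtaken at most once. Hence $\mu\,\mathbb E\int_0^\eta r^2\,dt\le k$. By the Cauchy–Schwarz inequality, the expected number of posts in that period is

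$$\mu\,\mathbb E\int_0^\eta r\,dt\le\sqrt{\mu\eta k}\le8k\sqrt{\eta k/m}.$$

Each of these posts stays at the top for at most $\eta/k$. Together they earn at most $8\eta^{3/2}\sqrt{k/m}=8k/m$ in expectation. The posts in the busy period earn at most $k/m'\le2k/m$.

RedQueen's expected time at the top is thus at most $10k/m$. The oracle obtains at least $\eta=(k/m)^{1/3}$ by posting at the first $k$ stories. ∎
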